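# A universal two-pass sketch for nonnegative streaming sums, nearly optimal even without deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each item $d\in[n]$ has a vector $f_d\in\mathbb N^r$ of frequencies in $r$ interleaved streams of total length at most $m$. For any nonnegative $g$ with $g(0)=0$, we define a number $\sigma(g,m,n)$ by a shortest path problem. We prove that every $k$-pass *insertion-only* algorithm that $(1\pm\frac12)$-approximates $\sum_d g(f_d)$ needs $\Omega(\sigma/(rk^4))$ bits. The proof eliminates passes one at a time, and it applies to problems whose two-party communication complexity is constant. Conversely, a two-pass sketch of $O(\epsilon^{-2}\sigma r^4\log^8 m)$ bits gives a $(1\pm\epsilon)$-approximation, tolerates deletions, and depends on $g$ only through its size. For constant $r$, $\epsilon$ and $k\ge2$, this determines the insertion-only space complexity of every such sum up to polylogarithmic factors. When each item is updated at most $\ell$ times, the characterization extends, with a $\mathrm{poly}(\ell)$ loss, to summands that depend on the order of an item's updates.

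## 1 Introduction

A *stream* with items $[n]$ and $r$ *channels* is a list of updates $(d,c,\delta)\in[n]\times[r]\times\mathbb Z$. The *frequency* of item $d$ is the vector $f_d\in\mathbb Z^r$ whose $c$th entry is the total of $\delta$ over the updates $(d,c,\delta)$. One channel gives the usual model, and two channels allow us to compare two data sets. The stream is *insertion-only* if every $\delta$ equals $1$, and *turnstile* if there is no such restriction. A *streaming sum* is a quantity
$$g(f)=\sum_{d\in[n]}g(f_d).$$
Alon, Matias, and Szegedy [1] asked how much memory it takes to approximate functions of the frequencies in an insertion-only stream.

Braverman and Chestnut [4] answered the question for decreasing $g$, and their answer has three notable features. The space is the value of an optimization problem that involves the length $m$. The lower bound holds for multi-pass insertion-only algorithms, although the algorithm tolerates deletions. Finally, one sample serves every decreasing function of no greater complexity. We show that all three features persist for every nonnegative $g$, at constant accuracy, if one allows a second pass and polylogarithmic factors.

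The main difficulty is the insertion-only lower bound. Suppose that every frequency is $0$, $1$, $3$, or $8$, and we ask whether the frequency $1$ occurs. With deletions, the identity $1=3+3+3-8$ suggests how to disguise such an item. Without deletions, nobody can contribute $-8$. Indeed, two parties who share the updates in any manner can solve the problem with $O(1)$ bits (Section 2). We prove that constant-pass algorithms nevertheless need $\Omega(n)$ bits.

Sections 1.1 and 1.2 give the definitions and results, and Section 1.3 discusses earlier work. Section 2 contains applications. Section 3 proves the lower bound, Section 4 analyzes the sketch, and Section 5 explains how to compute $\sigma$. Appendices A and B prove two lemmas, and Appendix C treats order-dependent sums.

### 1.1 Preliminaries

Assume $2\le n\le m$ and $0<\epsilon\le\frac12$, and write $|x|$ for the $L^1$ norm. Let $D\subseteq\{x\in\mathbb N^r:|x|\le m\}$ be a set of legal frequencies containing $0$. Taking the whole set imposes no promise. Throughout, $g:D\to\mathbb R_{\ge0}$ satisfies $g(0)=0$ and is not identically zero. The final frequencies of the input lie in
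$$\mathcal F=\Big\{f\in D^n:\sum_d|f_d|\le m\Big\}.$$
Intermediate frequencies in a turnstile stream are unrestricted.

A $(1\pm\epsilon)$-approximation algorithm outputs, on each legal stream, a value within $\epsilon g(f)$ of $g(f)$ with probability at least $2/3$. It uses $S$ bits if it has at most $2^S$ memory states. Our lower bounds allow unlimited computation and a free random string. Our algorithm knows $n$ and $m$ and stores its own random bits. As in [4], we do not charge for evaluating $g$ or storing its values in the final step.

We write $\mathrm{TV}$ for total variation distance and $h^2(\mu,\nu)=1-\sum\sqrt{\mu\nu}$ for squared Hellinger distance. The distance $h$ is Euclidean, it does not increase when a function is applied to the outcome, and $\mathrm{TV}\le\sqrt2\,h$. If a fair bit chooses whether a sample comes from $\mu$ or $\nu$, then the mutual information between bit and sample, in bits, is at least $h^2(\mu,\nu)$ [2].

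### 1.2 Our results

An item of frequency $x\ne0$ consumes three resources: part of the sum, part of the length, and one of the $n$ names. When the sum has scale $G>0$, give the item the cost
$$w_G(x)=\sqrt{\frac{g(x)}G+\frac{|x|}m+\frac1n}.$$
For $v$ in the group generated by $D$, let
$$\|v\|_G=\min\Big\{\sum_j w_G(x_j):\ v=\sum_j\pm x_j,\ \ x_j\in D\setminus\{0\}\Big\}.$$
Repeated terms are allowed. This function is symmetric and subadditive, and $\|0\|_G=0$. Our parameter is
$$\sigma=\sigma(g,m,n)=\max\big\{\|z\|_{g(z)}^{-2}:\ z\in D,\ g(z)>0\big\}.\tag{1}$$
It is large when a valuable frequency is a short signed sum of cheap ones. Since $n^{-1/2}\le\|z\|_{g(z)}\le\sqrt3$, we have $1/3\le\sigma\le n$.

**Theorem 1.** *Every $k$-pass insertion-only $(1\pm\frac12)$-approximation algorithm for $g(f)$ uses $\Omega(\sigma/(rk^4))$ bits.*

The algorithm relies on a subroutine, Candidates, that finds the items with large $g(f_d)$ without knowing $g$. It hashes the items into small groups of counters and marks each counter that is not a signed sum of other counters in its group. It returns the items whose counters are often marked. The full description is in Appendix B.

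> **Algorithm 1.** The sketch with parameters $s\ge1$ and $\epsilon$.
>
> 1. Set $L=\lceil\lg(20n)\rceil$ and $\lambda=(\epsilon/(10L))^2$.
> 2. For $0\le i<L$, draw fair bits $\xi_{i,d}$, pairwise independent in $d$ and independent across $i$. Let $V_0=[n]$ and $V_{i+1}=\{d\in V_i:\xi_{i,d}=1\}$.
> 3. In the first pass, compute $Q_i=\mathrm{Candidates}(V_i)\subseteq V_i$ for $0\le i<L$, each with fresh randomness.
> 4. In the second pass, compute $f_d$ for every $d\in\bigcup_iQ_i$. Store it with the weight $a_d=\sum_{i:\,d\in Q_i}2^i(1-2\xi_{i,d})$.
> 5. Given $g$, output $\sum_d a_d\,g(f_d)$.

**Theorem 2.** *Algorithm 1 makes two passes over a turnstile stream and uses $O(\epsilon^{-2}s\,r^4\log^8m)$ bits. For each $g$ with $\sigma(g,m,n)\le s$ and each $f\in\mathcal F$, its output is a $(1\pm\epsilon)$-approximation to $g(f)$ with probability at least $2/3$.*

The constants in both theorems are absolute. Since $g$ enters only in the last step, the two theorems give a universality statement that does not mention $\sigma$.

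**Corollary 1.** *For every $S$ and $k$ there is a single two-pass turnstile sketch of $O(\epsilon^{-2}Sk^4r^5\log^8m)$ bits with the following property. For each $g$ that has some $k$-pass, $S$-bit, insertion-only $(1\pm\frac12)$-approximation algorithm, the sketch yields a $(1\pm\epsilon)$-approximation to $g(f)$ on $\mathcal F$ with probability at least $2/3$.*

An insertion-only stream also records the order of events. The *history* of an item is the word over $[r]$ that lists the channels of its updates in order. We may take $D$ to be a set of legal histories, containing the empty word, and let $g$ be a nonnegative function on $D$ that vanishes on the empty word. Define $\sigma$ by (1), where $|x|$ is the length of the word $x$, and a word stands for its vector of letter counts inside $\|\cdot\|_G$ and in signed sums.

**Theorem 3.** *Suppose all legal histories have length at most $\ell$. Every $k$-pass algorithm that $(1\pm\frac12)$-approximates the sum of $g$ over the items' histories uses $\Omega(\sigma/(\ell^5k^4))$ bits. Two passes and $O(\epsilon^{-2}\sigma\ell r^4\log^8m)$ bits suffice for a $(1\pm\epsilon)$-approximation.*

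Thus, for short histories, an algorithm gains little from the order of events when it searches for the items that matter.

We do not characterize one-pass complexity, and the second pass in Theorem 2 cannot be removed (Section 2). We also do not claim optimal dependence on $\epsilon$, $k$, $r$, or $\ell$. For decreasing functions the bounds of [4] are sharper, and their algorithm needs only one pass.

### 1.3 Background

The large frequency moments were settled, up to small factors, by lower bounds from multi-party disjointness [2, 11] and by the subsampling algorithm of Indyk and Woodruff [10]. Braverman and Ostrovsky [6] identified the increasing functions that admit polylogarithmic space. Braverman and Chestnut [4] treated decreasing functions as a partial answer to Nelson's question of which families have universal sketches. The idea of optimizing a hard instance under a length budget comes from their paper.

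The closest earlier work is that of Braverman, Chestnut, Woodruff, and Yang [5]. They decide subpolynomial tractability for all functions of one variable outside a class that they call nearly periodic. They also prove a lower bound for a problem called ShortLinearCombination, which allows frequencies of either sign. The idea that short integer combinations cause hardness is theirs. For two or more passes, Theorems 1 and 2 leave no exceptional class, and they also cover polynomial space and several channels.

Pettie and Wang [17] and Wang [19] sketch many nearly periodic functions by harmonic methods. Wang conjectures that his one-pass sketch handles every tractable function. Corollary 1 is a statement of that kind for a different sketch that uses two passes. Guha, Indyk, and McGregor [9] prove linear lower bounds for many distances between two streams, and they study which distances can be sketched.

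Li, Nguyen, and Woodruff [13] convert turnstile algorithms into linear sketches, but their argument needs correctness on very long streams with deletions. Kallaugher and Price [12] show that the conclusion can fail for restricted streams. So Corollary 1 does not follow from that equivalence.

We use several known tools. Lemma 1 combines the direct sum method of [2] with an inequality of Jayram [11]. Lemma 2 is the main new step, and it is in the spirit of round elimination [15]. The estimator in Algorithm 1 is the recursive sketch of [7], and the hashing follows CountSketch [8]. The subset-sum count that limits the number of marked counters is a classical pigeonhole argument, and related counting appears in Cayley graph sparsification [3].

## 2 Forbidden frequencies and information divergences

We begin by recovering the parameter of [4] at constant accuracy. Let $r=1$ and let $g$ be nonincreasing on $\{1,\dots,m\}$. Every representation of $z$ contains some term $y$, and $g(z)\le g(1)$. In the other direction, $1=(y+1)-y$. Hence
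$$\sigma=\Theta\Big(\max_y\min\{n,\ m/y,\ g(1)/g(y)\}\Big).$$

The next application is a dichotomy for counting items that break a rule.

**Corollary 2.** *Fix a finite set $A\subset\mathbb N^r$ containing $0$, and fix $z\in\mathbb N^r\setminus A$. Suppose all frequencies lie in $A\cup\{z\}$, and consider $(1\pm\frac12)$-approximating the number of items of frequency $z$.*

- *If $z$ lies in the group generated by $A$, then $k$-pass insertion-only algorithms need $\Omega(n/k^4)$ bits.*
- *Otherwise, two passes and $O(\log^8m)$ bits suffice.*

*The same dichotomy holds for a finite set of histories, with the condition applied to their letter counts. The constants depend on $A$, $z$, and $r$.*

*Proof.* Let $g$ be the indicator of $z$. In the first case, fix a representation of $z$ by elements of $A$. Each term costs $O(n^{-1/2})$, so $\sigma=\Omega(n)$. In the second case every representation uses $z$ itself, so $\sigma\le1$. Apply Theorems 1–3. ∎

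The example in the introduction has $A=\{0,3,8\}$ and $z=1$. Suppose Alice holds $a$ copies of an item and Bob holds $b$ copies, and let $E=\{0,3,5,8\}$. If $a+b\in A$, then $a$ and $b$ are both in $E$ or both outside it. If $a+b=1$, then exactly one is in $E$. The two parties can therefore detect the frequency $1$ with one public-coin equality test. Our hard streams contain at most one item of frequency $z$, so the streaming lower bound applies to detection as well.

Our last application shows the role of the length.

**Corollary 3.** *Let $p$ and $q$ be the empirical distributions of two nonempty streams of total length at most $m$. Their squared Hellinger distance, triangular discrimination, and Jensen–Shannon divergence can each be $(1\pm\epsilon)$-approximated in two passes with $O(\epsilon^{-2}\min\{n,\sqrt m\}\log^8m)$ bits. Any constant number of passes requires $\Omega(\min\{n,\sqrt m\})-O(\log m)$ bits.*

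*Proof.* The summands of the three divergences agree up to constant factors [18], and such factors change $\sigma$ only by a constant factor. Let the stream lengths be $m_1\le m_2$, and let $\gamma=m_1/m_2$. The algorithm counts these lengths and needs them only in its last step. Up to scaling, the triangular summand is
$$g(x)=\frac{\Delta(x)^2}{x_1+\gamma x_2},\qquad \Delta(x)=|x_1-\gamma x_2|.$$

Fix $z$ with $u=\Delta(z)>0$ and put $G=g(z)$. Then $G\le\min\{u,u^2/\gamma\}$. If $x_1+\gamma x_2\le2\Delta(x)$, then $w_G(x)^2\ge\Delta(x)/(2u)$. Otherwise $x_1+\gamma x_2\le4\gamma|x|$, and
$$w_G(x)^2\ge\frac{\Delta(x)^2}{4u^2|x|}+\frac{|x|}m\ge\frac{\Delta(x)}{u\sqrt m}.$$
Since $\sqrt\Delta$ is symmetric and subadditive, $\|z\|_G^2\ge1/(2\sqrt m)$. Hence $\sigma\le\min\{n,2\sqrt m\}$.

For the lower bound take $\gamma=1$ and write $(1,0)=(y+1,y)-(y,y)$ with $y=\Theta(\sqrt m)$. This gives $\sigma=\Omega(\min\{n,\sqrt m\})$. To pass to normalized distributions, halve $n$ and $m$ and give each item a twin with the channels exchanged. The two lengths become equal, and an $O(\log m)$-bit counter recovers the unnormalized sum. ∎

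With one pass, the function $g(a,b)=(a-b)^2/(a+b)$ needs $\Omega(n)$ bits even when $m=n$, by a standard reduction from Index in the style of [9]. Alice inserts $(2,2)$ for each item of her set, and Bob inserts $(1,0)$ for his item. The sum is $1/5$ if her set contains his item and $1$ otherwise.

## 3 Lower bounds for insertion-only streaming sums

The proof has two steps. First, an item whose updates are a union of the update patterns of common items cannot be noticed. This lets us add frequencies. Second, we show how to subtract, using a fresh population of common items for each pass.

Every algorithm needs at least one bit, so assume $\sigma\ge2$. Let $z$ attain (1), and write an optimal representation as
$$z+\sum_{j\in J^-}x_j=\sum_{j\in J^+}x_j,\tag{2}$$
where $J^+$ and $J^-$ are disjoint index sets. Put
$$w_j=w_{g(z)}(x_j),\qquad W=\sum_jw_j=\sigma^{-1/2},\qquad n_j=\Big\lfloor\frac1{4kw_jW}\Big\rfloor.$$
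Then
$$k\sum_jn_jw_j^2\le\frac14\qquad\text{and}\qquad\sum_j\frac1{n_j+1}\le\frac{4k}\sigma.\tag{3}$$

**Slots.** Our streams are sequences of *slots*. A slot has a fixed channel and contains a set of names. Each of these names receives one update in that channel, in increasing order of name. A set of slots has *type* $x$ if it contains $x_c$ slots of channel $c$, for every $c$.

The slots are grouped into *phases* numbered $k,k-1,\dots,0$, which arrive in that order. Phase $0$ has type $z$, and every other phase has type $\sum_{j\in J^-}x_j$. Within a phase, the slots are sorted by channel. For each $p\in[k]$ we make two partitions:

- phase $p$ is divided into sets $I_{p,j}$ of type $x_j$, for $j\in J^-$;
- the union of phases $p$ and $0$ is divided into sets $I_{p,j}$ of type $x_j$, for $j\in J^+$.

The second partition exists by (2). We hand out the slots of each channel consecutively, so each $I_{p,j}$ is a union of at most $2r$ intervals, each inside a single phase.

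**Items.** For each $p\in[k]$ and each $j$ there is a *pool* $U_{p,j}$ of $n_j$ items, said to have *level* $p$. Each pool item has an independent fair bit. It occupies every slot of $I_{p,j}$ if its bit is $1$, and no slot otherwise. There is also one special item.

For $0\le p\le k$, the random stream $\mathcal H_p(X)$ consists of phases $p,\dots,0$. It contains the pools of level at most $p$, and the special item occupies the set of slots $X$. The items are named by a uniformly random injection $\pi$ into a finite set of names, which may be any set that is large enough.

**Machines.** A *machine* has at most $2^S$ states and a start state. For each pass and slot it has an arbitrary map that takes the current state and the slot's contents to a new state. Machines are defined on all inputs, legal or not. Put
$$\eta=8k\sqrt{rS/\sigma}.$$

**Lemma 1.** *Let $p\in[k]$ and $J\in\{J^+,J^-\}$, and run a machine with at most $k$ passes on $\mathcal H_p(X)$. Consider the tuple consisting of $\pi$, all bits outside the pools $U_{p,j}$ with $j\in J$, and the state at the end of every phase of every pass. Its laws for $X=\emptyset$ and for $X=\bigcup_{j\in J}I_{p,j}$ are within total variation distance $\eta$.*

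The idea is that a special item occupying a single $I_{p,j}$ behaves like one more member of $U_{p,j}$, and that disjoint sets of slots behave like separate players in a protocol. The proof is in Appendix A.

Let $Z$ be the set of slots of phase $0$.

**Lemma 2.** *Let $0\le p\le k$. Run a $p$-pass machine on $\mathcal H_p(X)$, and let $M_i$ be its state after pass $i$. The laws of $(\pi,M_1,\dots,M_p)$ for $X=\emptyset$ and for $X=Z$ are within total variation distance $2p\eta$.*

*Proof.* We use induction on $p$, over all machines and all name sets. The case $p=0$ is trivial.

Let $p\ge1$. Call phase $p$ the *front*, let $Y$ be its set of slots, and call the rest of the stream the *back*. Divide the bits into three groups:

- $\beta^+$, the bits of the pools $U_{p,j}$ with $j\in J^+$;
- $\beta^-$, the bits of the pools $U_{p,j}$ with $j\in J^-$;
- $\beta^<$, the bits of all lower levels.

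Let $F_i$ be the state after the front in pass $i$. For $X\in\{\emptyset,Y,Z,Y\cup Z\}$, let $\mu_X$ be the law of
$$T=(\pi,\beta^+,F_1,M_1,F_2,\dots,M_{p-1},F_p).$$
This record stops just before the back is read for the last time. We establish three facts about it.

*(a) Product structure.* Given $\pi$ and $\beta^+$, the front depends only on $\beta^-$ and $X\cap Y$, and the back depends only on $\beta^<$ and $X\cap Z$. A given sequence of states therefore occurs exactly when one condition on $(\beta^-,X\cap Y)$ and one condition on $(\beta^<,X\cap Z)$ both hold. Since $\beta^-$ and $\beta^<$ are independent, we have pointwise
$$\mu_{Y\cup Z}\,\mu_\emptyset=\mu_Y\,\mu_Z.\tag{4}$$
For the same reason, the conditional law of $\beta^<$ given $T$ depends on $X$ only through $X\cap Z$.

*(b)* $\mathrm{TV}(\mu_Y,\mu_\emptyset)\le\eta$. This is Lemma 1 with $J=J^-$.

*(c)* $\mathrm{TV}(\mu_Z,\mu_\emptyset)\le2(p-1)\eta$. To see this, condition on the names and bits of all items of level $p$. For $X\in\{\emptyset,Z\}$ the front is now fixed, as are the level-$p$ names that appear in the back. Build these into the transition maps. The first $p-1$ passes then form a machine running on $\mathcal H_{p-1}(X)$, over the remaining names, with the same states $M_1,\dots,M_{p-1}$. These states, $\pi$, and the conditioned data determine $T$. The induction hypothesis gives (c).

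Now define $\psi=\max\{0,1-\mu_Y/\mu_\emptyset\}$ where $\mu_\emptyset>0$, and $\psi=1$ elsewhere. By (4), $\max\{0,\mu_Z-\mu_{Y\cup Z}\}\le\psi\mu_Z$ pointwise. Since $0\le\psi\le1$ and $\mathbb E_{\mu_\emptyset}\psi=\mathrm{TV}(\mu_Y,\mu_\emptyset)$,
$$\mathrm{TV}(\mu_Z,\mu_{Y\cup Z})\le\mathbb E_{\mu_Z}\psi\le\mathbb E_{\mu_\emptyset}\psi+\mathrm{TV}(\mu_Z,\mu_\emptyset)\le(2p-1)\eta.$$

The final state $M_p$ is a function of $T$, $\beta^<$, and $X\cap Z$. By (a), its conditional law given $T$ is the same for $X=Z$ and $X=Y\cup Z$. So the laws of $(\pi,M_1,\dots,M_p)$ for these two choices are within $(2p-1)\eta$.

Finally, $Y\cup Z=\bigcup_{j\in J^+}I_{p,j}$. By Lemma 1 with $J=J^+$, the law for $X=Y\cup Z$ is within $\eta$ of the law for $X=\emptyset$. The triangle inequality completes the induction. ∎

**Proof of Theorem 1.** We first check that $\mathcal H_k(\emptyset)$ and $\mathcal H_k(Z)$ are legal streams over the names $[n]$. Every frequency is $0$, some $x_j$, or $z$. By (3), the pools contain at most $n/4$ items, have total length at most $m/4$, and contribute at most $g(z)/4$ to the sum. The special item has length
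$$|z|\le\sum_j|x_j|\le m\sum_jw_j^2\le mW^2\le m/2.$$

A correct output is at most $3g(z)/8$ on $\mathcal H_k(\emptyset)$ and at least $g(z)/2$ on $\mathcal H_k(Z)$. So the algorithm distinguishes the two with advantage at least $1/3$. Draw its coins in advance, including those used in each slot of each pass, and fix them so as to preserve the advantage. Extend its transitions arbitrarily to illegal inputs. The result is a $k$-pass machine, and Lemma 2 gives
$$\frac13\le2k\eta=16k^2\sqrt{rS/\sigma}.$$
Hence $S\ge\sigma/(2304\,rk^4)$. ∎

## 4 Correctness of the algorithm

We need the following property of Candidates, which is proved in Appendix B.

**Lemma 3.** *Candidates makes one pass and uses $O(\lambda^{-1}s\,r^4\log^5m)$ bits, given a membership test for its argument. Fix $g$ with $\sigma\le s$, $f\in\mathcal F$, and $V\subseteq[n]$. With probability at least $1-1/(50L)$, the set $\mathrm{Candidates}(V)$ contains every $d\in V$ with $g(f_d)>\lambda\sum_{e\in V}g(f_e)$.*

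**Proof of Theorem 2.** There are $L=O(\log m)$ calls to Candidates, and $\lambda^{-1}=O(\epsilon^{-2}\log^2m)$. This gives the space bound, which also covers the frequencies stored in the second pass.

Let $G_i=\sum_{d\in V_i}g(f_d)$, so that $\mathbb E[2^iG_i]=g(f)$. With probability at least $19/20$ the set $V_L$ is empty. In that case
$$g(f)=\sum_{i<L}2^i(G_i-2G_{i+1})=\sum_{i<L}2^i\sum_{d\in V_i}(1-2\xi_{i,d})g(f_d).$$
The error of the output is then $\sum_i2^i\Delta_i$, where
$$\Delta_i=\sum_{d\in V_i\setminus Q_i}(1-2\xi_{i,d})g(f_d).$$

Let $\mathcal E_i$ be the event that $Q_i$ satisfies the conclusion of Lemma 3. It is determined by $(V_i,Q_i)$, which is independent of the bits $\xi_{i,d}$. On $\mathcal E_i$, pairwise independence gives
$$\mathbb E[\Delta_i^2\mid V_i,Q_i]=\sum_{d\in V_i\setminus Q_i}g(f_d)^2\le\lambda G_i^2.$$
Consequently
$$\mathbb E\sum_i2^i|\Delta_i|\mathbf 1_{\mathcal E_i}\le L\sqrt\lambda\,g(f)=\epsilon g(f)/10.$$
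By Markov's inequality and a union bound, the algorithm fails with probability at most $\frac1{10}+\frac1{20}+\frac1{50}<\frac13$. ∎

## 5 Computing $\sigma$

Algorithm 1 needs only an upper bound on $\sigma$. Such a bound can often be found by hand, as in Corollary 3: any symmetric, subadditive function that is at most $w_G$ on $D\setminus\{0\}$ is a lower bound for $\|z\|_G$ at every $z\neq0$.

The parameter can also be computed mechanically. An optimal representation of $z$ costs at most $\sqrt3$, so its terms satisfy
$$\sum_j|x_j|\le m\sum_jw_{g(z)}(x_j)^2\le3m.$$
All of its partial sums therefore lie in $[-3m,3m]^r$. Form a graph on the integer points of this box, joining $v$ to $v\pm x$ by an edge of length $w_{g(z)}(x)$ for each nonzero $x\in D$. Then $\|z\|_{g(z)}$ is the distance from $0$ to $z$. One shortest path computation for each $z$ gives $\sigma$ in $m^{O(r)}$ arithmetic operations, before the stream is read.

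## References

1. N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. STOC 1996.
2. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
3. A. Basu, P. K. Kothari, Y. P. Liu, R. Meka. Sparsifying sums of positive semidefinite matrices. arXiv:2508.08169.
4. V. Braverman, S. R. Chestnut. Universal sketches for the frequency negative moments and other decreasing streaming sums. arXiv:1408.5096.
5. V. Braverman, S. R. Chestnut, D. P. Woodruff, L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. PODS 2016.
6. V. Braverman, R. Ostrovsky. Zero-one frequency laws. STOC 2010.
7. V. Braverman, R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff: recursive sketches for frequency-based vectors on streams. APPROX-RANDOM 2013.
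8. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.
9. S. Guha, P. Indyk, A. McGregor. Sketching information divergences. COLT 2007.
10. P. Indyk, D. P. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
11. T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX-RANDOM 2009.
12. J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.
13. Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.
14. C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.
15. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.
16. N. Nisan. Pseudorandom generators for space-bounded computation. Combinatorica, 1992.
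17. S. Pettie, D. Wang. A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.
18. F. Topsøe. Some inequalities for information divergence and related measures of discrimination. IEEE Transactions on Information Theory, 2000.
19. D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.

## A Proof of Lemma 1

We state the direct sum step in a form that will also serve in Appendix C.

**Lemma 4.** *Suppose a pool has $u$ items, each occupying the slot set $X_0$ or $X_1$ according to its bit. Let $O$ be the bits outside this pool, and let $\tau$ be a function of the slot contents with at most $2^b$ values. Then the laws of $(\pi,O,\tau)$ for $X=X_0$ and $X=X_1$ have squared Hellinger distance at most $b/(u+1)$.*

*Proof.* Let a fair bit $\beta_*$ choose between $X_0$ and $X_1$ for the special item. Exchanging both the name and the bit of the special item with those of a pool item preserves the joint law and leaves the stream unchanged. Hence $I(\beta;\tau\mid\pi,O)$ is the same for each of the $u+1$ bits $\beta$.

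These bits are independent given $(\pi,O)$, so the $u+1$ mutual informations sum to at most $H(\tau)\le b$. Thus $I(\beta_*;\pi,O,\tau)\le b/(u+1)$, and this bounds the squared Hellinger distance. ∎

The next inequality is Jayram's [11]. We include its short proof.

**Lemma 5.** *Let $(\Pi_A)_{A\subseteq J}$ be distributions on a finite set such that $\Pi_A\Pi_{A'}=\Pi_\emptyset\Pi_{A\cup A'}$ pointwise whenever $A$ and $A'$ are disjoint. Then*
$$h^2(\Pi_\emptyset,\Pi_J)\le4\sum_{j\in J}h^2(\Pi_\emptyset,\Pi_{\{j\}}).$$

*Proof.* Let $A_1,\dots,A_q$ be disjoint, with $q$ even. The hypothesis and the fact that $h$ is Euclidean give
$$\sum_{i<i'}h^2(\Pi_\emptyset,\Pi_{A_i\cup A_{i'}})=\sum_{i<i'}h^2(\Pi_{A_i},\Pi_{A_{i'}})\le q\sum_ih^2(\Pi_\emptyset,\Pi_{A_i}).$$
A random perfect matching contains each pair with probability $1/(q-1)$. So the sets can be merged in pairs while multiplying $\sum_ih^2(\Pi_\emptyset,\Pi_{A_i})$ by at most $q/(q-1)$.

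Start from the singletons, padded with empty sets until their number is a power of two, and merge repeatedly. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

**Proof of Lemma 1.** For $j\in J$, let $\tau_j$ list the states at the ends of the intervals of $I_{p,j}$, in all passes. It has at most $2rkS$ bits. Let the *transcript* consist of $\pi$, the bits outside the pools $U_{p,j}$ with $j\in J$, and all the $\tau_j$. For $A\subseteq J$, let $\Pi_A$ be its law when $X=\bigcup_{j\in A}I_{p,j}$.

The transcript determines the contents of every slot outside $\bigcup_{j\in J}I_{p,j}$. It therefore determines the state on entry to each interval and the state at the end of each phase, by a rule that does not depend on $A$. So it suffices to bound $\mathrm{TV}(\Pi_\emptyset,\Pi_J)$.

The sets $I_{p,j}$ with $j\in J$ are disjoint. For a given transcript, whether the intervals of $I_{p,j}$ lead to the recorded states depends only on the bits of $U_{p,j}$ and on whether $j\in A$. The pools are independent, so $\Pi_A$ is a product of one factor that does not involve $A$ and, for each $j$, a factor that involves $A$ only through $\mathbf 1_{j\in A}$. The hypothesis of Lemma 5 follows.

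For $A\subseteq\{j\}$, the transcript is a function of $\pi$, the bits outside $U_{p,j}$, and $\tau_j$. Lemma 4 gives $h^2(\Pi_\emptyset,\Pi_{\{j\}})\le2rkS/(n_j+1)$. By Lemma 5 and (3),
$$\mathrm{TV}(\Pi_\emptyset,\Pi_J)^2\le2\cdot4\cdot2rkS\cdot\frac{4k}\sigma=\eta^2.\qquad∎$$

## B Details of the algorithm

Let $t$ be the least power of two that is at least $r\lg(2m+1)$. Let $K$ be the least power of two that is at least $5000t^2s/\lambda$. Put $B=16tK$ and $R=\lceil64\lg(100nL)\rceil$. If $64B>n$, Candidates simply returns $V$. Otherwise it runs as follows.

> **Algorithm 2.** $\mathrm{Candidates}(V)$.
>
> Perform steps 1–3 independently $R$ times, in parallel.
>
> 1. Arrange $B$ counters in $K$ groups of size $16t$. Draw a $64B$-wise independent uniform hash $\varphi:[n]\to[B]$. For each item draw $\chi_d$, the difference of two independent fair bits.
> 2. During the pass, maintain $C_b=\sum_{d\in V:\,\varphi(d)=b}\chi_df_d$ for each $b\in[B]$.
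> 3. Afterwards, *mark* counter $b$ if $C_b$ is not a combination, with coefficients in $\{-1,0,1\}$, of the other counters in its group.
>
> An item $d\in V$ *qualifies* if its counter is marked in at least $R/4$ repetitions. Return the qualifying items if there are fewer than $64B$ of them, and $\emptyset$ otherwise.

We first take the $\chi_d$ to be fully independent, and we remove this assumption in the proof of Lemma 3. The following consequence of concentration of measure controls the noise in a counter.

**Lemma 6.** *Let $\|\cdot\|$ be nonnegative, symmetric, and subadditive on a subgroup of $\mathbb Z^r$, with $\|0\|=0$. If $v_1,\dots,v_q$ lie in this subgroup and $\sum_i|v_i|\le m$, then*
$$\mathbb E\Big\|\sum_i\chi_iv_i\Big\|\le\sqrt{t\sum_i\|v_i\|^2}.$$

*Proof.* Put $\Lambda=\sum_i\|v_i\|^2$, and assume $\Lambda>0$ since the other case is trivial. The sum equals $P-P'$, where $P$ and $P'$ are independent sums of uniformly random subsets of the $v_i$.

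Fix a possible value $y$ of $P$. Changing the $i$th bit of $P'$ changes $\|y-P'\|$ by at most $\|v_i\|$. The bounded differences inequality [14] gives
$$\Pr[P'=y]\le\Pr[\|y-P'\|\le0]\le\exp\big(-2(\mathbb E\|y-P'\|)^2/\Lambda\big).$$
Solve for $\mathbb E\|y-P'\|$ and average over $y$. By Jensen's inequality, $\mathbb E\|P-P'\|\le\sqrt{\Lambda H(P)/2}$, with entropy in nats. Finally, $P$ takes at most $(2m+1)^r\le2^t$ values. ∎

**Proof of Lemma 3.**

*Heavy items qualify.* Let $G=\sum_{e\in V}g(f_e)$, and suppose $d\in V$ has $g(f_d)>\lambda G$. Then $w_G\ge\sqrt\lambda\,w_{g(f_d)}$ pointwise. Also $\|f_e\|_G\le w_G(f_e)$ whenever $f_e\ne0$. Therefore
$$\|f_d\|_G\ge\sqrt{\lambda/s}\qquad\text{and}\qquad\sum_{e\in V}\|f_e\|_G^2\le3.$$

Consider one repetition, and let $C'_b$ be the value of counter $b$ with item $d$ left out. The other items in the group of $d$ have expected total squared norm at most $3/K$. Apply Lemma 6 to each counter of the group, and then the Cauchy–Schwarz and Jensen inequalities. Summing over the group, we obtain
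$$\mathbb E\sum_b\|C'_b\|_G\le\sqrt{16t\cdot t\cdot3/K}\le\tfrac1{10}\sqrt{\lambda/s}.$$
So $\sum_b\|C'_b\|_G<\|f_d\|_G$ with probability at least $0.9$. Independently, $\chi_d\ne0$ with probability $1/2$.

When both events occur, the counter of $d$ is marked. Otherwise $f_d$ would be a $\{-1,0,1\}$-combination of the $C'_b$ in its group, contrary to subadditivity. Thus the counter is marked with probability at least $0.45$.

For fixed $\varphi$, the marking event is decided by a read-once branching program that reads the $2n$ bits defining $\chi$ and keeps the counters of one group. Its width is at most $2^{16t^2}$. Nisan's generator [16] fools programs of width $2^w$ and length $2n$ to within $0.05$ using $O((w+\log n)\log n)$ random bits. We use an independent seed in each repetition, and the probability remains at least $0.4$. By Hoeffding's inequality, $d$ fails to qualify with probability at most $e^{-2(0.15)^2R}\le2^{-R/16}$.

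*Few items qualify.* The marked counters of a group have distinct subset sums, since a coincidence would express one of them as a signed sum of others. All these sums lie in $[-m,m]^r$, so a group has at most $t$ marked counters. Hence at most $B/16$ counters are marked in each repetition.

Fix any choice of at most $B/16$ counters per repetition. There are at most $2^{BR}$ such choices. By Hoeffding's inequality, a given item lands in the chosen counters at least $R/4$ times with probability at most $2^{-R/16}$. These events are independent for any $64B$ items, and there are at most $n^{64B}\le2^{BR}$ sets of that many items. So the probability that $64B$ items qualify is at most
$$2^{BR}\cdot2^{BR}\cdot2^{-4BR}=2^{-2BR}.$$
The total failure probability is at most $n2^{-R/16}+2^{-2BR}\le1/(50L)$.

*Space.* The final entries of each counter lie in $[-m,m]$, so they can be maintained modulo $2m+1$. The same is true of the frequencies in the second pass. The counters, hash functions, seeds, and returned items take $O(RBt)=O(\lambda^{-1}s\,r^4\log^5m)$ bits. Marking is done by exhaustive search, in $O(t)$ further bits and $m^{O(r)}$ time per counter. ∎

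## C Proof of Theorem 3

For the upper bound, run Algorithm 1 on the letter counts with $s=\max\{1,\sigma\}$, and record the full histories of the candidates in the second pass. The proofs of Lemma 3 and Theorem 2 apply unchanged.

For the lower bound we modify the construction of Section 3. Equation (2) now holds for letter counts, and we order phase $0$ so that it spells $z$. The obstacle is that $I_{p,j}$ may spell the letters of $x_j$ in an illegal order.

**New slots.** Fix $p$ and $j$, and let $q=|x_j|\le\ell$. Number the slots of $I_{p,j}$ as $o_1,\dots,o_q$, so that the channel of $o_i$ is the $i$th letter of $x_j$. Add early slots $e_1,\dots,e_q$ and late slots $l_1,\dots,l_q$, each sequence spelling $x_j$ in order. These slots are used only by the pair $(p,j)$.

The early slots go at the start of phase $p$. For $j\in J^-$, the late slots go at the end of phase $p$. For $j\in J^+$, they go in an additional phase, the *tail* of level $p$. The slots of $\mathcal H_p$ are now phase $p$, then the slots of $\mathcal H_{p-1}$, then this tail.

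Define the slot sets
$$E_i=\{e_1,\dots,e_i,l_{i+1},\dots,l_q\}\quad(0\le i\le q),$$
$$E'_i=\{e_1,\dots,e_{i-1},o_i,l_{i+1},\dots,l_q\}\quad(1\le i\le q).$$
Each of them spells $x_j$.

**New pools.** Replace $U_{p,j}$ by $2q+1\le3\ell$ pools of size $n'_j=\lfloor1/(12\ell kw_jW)\rfloor$. In the first pool, each item's bit chooses between $\emptyset$ and $E_0$. For each $i\in[q]$, one further pool chooses between $E_{i-1}$ and $E_i$, and another between $E_{i-1}$ and $E'_i$. All pool items have legal histories, and the budgets in the proof of Theorem 1 still hold.

**The analogue of Lemma 1.** Let $\tau_j$ record the state after each of the $3q$ slots of the pair $(p,j)$, in every pass. Define the transcript and the laws $\Pi_A$ as in Appendix A. The product structure over $j\in J$ is unchanged. Put $\rho_j^2=3\ell kS/(n'_j+1)$. We claim that
$$h(\Pi_\emptyset,\Pi_{\{j\}})\le5\ell^{3/2}\rho_j.\tag{5}$$

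By Lemma 4 applied to the first pool, the transcript laws for $X=\emptyset$ and $X=E_0$ are within Hellinger distance $\rho_j$. It remains to compare $X=E_0$ with $X=I_{p,j}$.

Enlarge the transcript by revealing every bit except those in the last $2q$ pools of the pair $(p,j)$, and let $\Gamma(X)$ be its law. Consider sets $X$ that consist of one slot from each triple $\{e_i,o_i,l_i\}$. Each hidden bit affects the slots of only one triple. So, as in Appendix A, $\Gamma(X)$ is a product whose $i$th factor involves $X$ only through its choice in the $i$th triple.

By Lemma 4, both $\Gamma(E_i)$ and $\Gamma(E'_i)$ are within Hellinger distance $\rho_j$ of $\Gamma(E_{i-1})$. Let $E''_i$ be $E_0$ with $l_i$ replaced by $o_i$. The product structure gives $\Gamma(E''_i)\Gamma(E_{i-1})=\Gamma(E_0)\Gamma(E'_i)$, and hence
$$h\big(\Gamma(E''_i),\Gamma(E_{i-1})\big)=h\big(\Gamma(E_0),\Gamma(E'_i)\big)\le i\rho_j.$$
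It follows that $h(\Gamma(E_0),\Gamma(E''_i))\le2\ell\rho_j$.

Now apply Lemma 5 to the laws obtained from $\Gamma(E_0)$ by replacing $l_i$ with $o_i$ for a subset of the indices. This gives $h(\Gamma(E_0),\Gamma(I_{p,j}))\le4\ell^{3/2}\rho_j$, and (5) follows by the triangle inequality.

Since $\sum_j\rho_j^2\le36\ell^2k^2S/\sigma$, another application of Lemma 5 proves Lemma 1 for the new streams with
$$\eta=O\big(\ell^{5/2}k\sqrt{S/\sigma}\big).$$

**Eliminating passes.** The proof of Lemma 2 applies with $Y$ the set of original slots of phase $p$. The pools of level $p$ with $j\in J^-$ still lie entirely in the front, and all lower levels lie in the back. The tail of level $p$ is determined by $\pi$ and $\beta^+$, so step (a) is unaffected. In step (c), the tail is fixed by the conditioning and is built into the last transition of each pass. As before, $2k\eta\ge1/3$, and therefore $S=\Omega(\sigma/(\ell^5k^4))$. ∎
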